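\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Fr}{\mathcal{F}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\VCSP}{\mathrm{VCSP}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\pe}{\preccurlyeq}
\newcommand{\se}{\succcurlyeq}

\title{A dichotomy for semilinear scale-invariant soft constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The valued CSP framework allows costs to be combined in a totally
  ordered monoid. The known classifications of finite-domain languages
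  into tractable and \NP-hard ones concern two operators, the maximum
  and the sum of rationals. Their proofs begin by passing to a core and
  adding constants, and this step fails for other operators.

  We consider the axiom
  $\alpha\prec\beta\Rightarrow\alpha\oplus\alpha\prec\beta\oplus\beta$,
  which we call \emph{scale invariance}. It holds for every idempotent
  operator, for every strictly monotonic operator, and for some
  operators that cannot be made fair. We prove that under this axiom
  every finite language on a finite domain is either solvable in
  polynomial time or \NP-hard, provided that it is \emph{semilinear},
  meaning that combinations of its valuations are compared by a
  Presburger formula. No constants or unary constraints are assumed.
  One filtering scheme solves all the tractable cases. The dichotomy
  also holds for finite valuation structures, and for finite stacks of
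  structures of these two kinds.

  The main step concerns crisp constraints. It shows that, for every
  finite language on a finite domain with an arbitrary set of marked
  tuples, deciding whether some solution uses a marked tuple is either
  polynomial or \NP-complete.
\end{abstract}

\section*{Introduction}

A valued CSP asks for an assignment that minimises a combination of
local costs, taken in a totally ordered monoid called a valuation
structure~\cite{SFV}. Cooper and Schiex~\cite{CS} extended arc
consistency from idempotent operators to all fair structures, those in
which costs can be subtracted. Their work leads to two basic questions
about a finite language of cost functions over a valuation structure:
\begin{itemize}
\item is the language necessarily either tractable or \NP-hard?
\item when it is tractable, does some form of filtering solve it?
\end{itemize}
Two operators are well understood:
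\begin{itemize}
\item for $\oplus=\max$, the problem splits into one classical CSP per
  level, and the theorem of Bulatov~\cite{Bul} and Zhuk~\cite{Zhuk}
  applies;
\item for the sum of rationals, a series of
  classifications~\cite{CCJK,TZ,KO} was completed by Kolmogorov, Krokhin
  and Rol\'inek~\cite{KKR}. Their algorithm is crisp filtering followed
  by the linear program that underlies optimal soft arc
  consistency~\cite{CGS}.
\end{itemize}
In both cases the language is first replaced by its core, to which
constants are added. For other structures this changes the problem. An
operator may reward an assignment for using some kind of tuple \emph{at
least once}, and a language can then be \NP-hard although constant
assignments minimise its additive part (Example~\ref{exbounds}).
Requirements of this kind are known to escape the usual theory. Creignou
and H\'ebrard~\cite{CH} classified the existence of non-constant
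solutions on Boolean domains. On larger domains, Zhuk~\cite{Rainbow}
showed that the complexity of the related surjective CSP is not even
determined by polymorphisms.

In this paper we answer both questions positively for all semilinear
languages over scale-invariant structures (Theorem~\ref{main}). The
axiom says that duplicating every constraint leaves the ranking of
assignments unchanged. Semilinearity plays the role of the rationality
of costs in~\cite{KKR}. The two classifications above are special cases,
and we use them as black boxes. The heart of the proof is
Theorem~\ref{marks}, which deals with ``at least once'' requirements on
every finite domain. The unmarked tuples are arbitrary there, and may
themselves define an \NP-hard CSP. Section~\ref{finite} extends the
dichotomy to finite structures, such as bounded addition, and to stacks.

Several ingredients are borrowed. Our consistency notion combines
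singleton consistency~\cite{DB} and path consistency with a relaxation by
free algebras, as in~\cite{BBKO}; see~\cite{BHZ} for related
hierarchies. The use of minimal retracts comes from tame congruence
theory~\cite{HM}, and Lemma~\ref{algebra} is essentially contained in
work of P\'alfy~\cite{Pal} and Szendrei~\cite{Sze}. The idea of
shrinking an instance by means of solutions of an easier one is due to
Mar\'oti~\cite{Mar}.

\section{Notations and definitions}

A \emph{valuation structure} $S=\langle E,\oplus,\se\rangle$ is a
totally ordered set with least element $\bot$ and greatest element
$\top$, together with a commutative, associative and monotonic operation
$\oplus$ whose identity is $\bot$. We write $n\alpha$ for the
combination of $n$ copies of $\alpha$.

A \emph{language} $\Gamma$ is a finite set of cost functions
$c:A^r\to E$, $r\ge1$, on a finite domain $A$. An instance $V$ consists
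of variables and a non-empty list of constraints $c(x_1,\dots,x_r)$.
Constraints may be repeated, and so may the variables of a scope. The
valuation of an assignment is the combination of the valuations of all
constraints. The problem $\VCSP(\Gamma)$ is to find an assignment of
minimum valuation. The language is always fixed, and hardness of this
problem refers to polynomial-time Turing reductions.

Let $\ell$ be the maximum of $|A|^r$ over the arities $r$ of $\Gamma$.
\emph{We fix a prime $p>\ell^\ell$.} An operation $w$ is \emph{cyclic}
if it is unchanged by a cyclic shift of its arguments; cyclic operations
will always have arity $p$. The \emph{diagonal} of an operation $w$ is
$y\mapsto w(y,\dots,y)$, and $w$ is \emph{idempotent} if its diagonal is
the identity. A function $u$ from a finite set to itself has a positive
power $u^\infty$ such that $u^\infty\circ u^\infty=u^\infty$. A
\emph{polymorphism} of a set of relations is an operation that preserves
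each of them coordinatewise.

\begin{theorem}[\cite{BJK,BK,Bul,Zhuk}]\label{csp}
  The CSP of a finite set of relations on a finite domain is polynomial
  if the set has a cyclic polymorphism. If it has none and the domain
  has fewer than $p$ elements, the CSP is \NP-complete.
\end{theorem}

For functions with values in $\Q\cup\{\infty\}$, a \emph{cyclic
fractional polymorphism} is a random cyclic operation $w$ such that
$\mathbb{E}\,c(w(a_1,\dots,a_p))\le\frac1p\sum_i c(a_i)$ for each
function $c$ and all tuples $a_i$ of finite cost. The \emph{basic linear
program} of an instance minimises the expected cost over distributions,
one for each variable and each constraint, with matching marginals.

\begin{theorem}[\cite{KO,KKR}]\label{kkr}
  Let $\Delta$ be a finite language on $A$ with values in
  $\Q\cup\{\infty\}$, combined by addition.
  \begin{enumerate}
  \item If $\Delta$ has no cyclic fractional polymorphism, it is
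    \NP-hard.
  \item If it has one, then the optimum of every instance equals the
    value of its basic linear program, once each variable is restricted
    to the values that it takes in assignments of finite cost.
  \end{enumerate}
\end{theorem}

Part~2 is Theorem~22 of~\cite{KKR}. Part~1 is usually stated for cores,
so we recall why it holds in general. By Farkas' lemma there is an
instance with variable set $A^p$ in which every cyclic operation costs
more than the average of the projections. Summing its cyclic shifts, we
may take it to be shift-invariant. Its optimal assignments then form a
relation that is closed under the shift and has no shift-invariant
member. This relation has no cyclic polymorphism, and its CSP reduces to
$\VCSP(\Delta)$.

\section{Scale-invariant valuation structures}

The following example shows what can happen between the idempotent and
the strictly monotonic cases.

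\begin{example}\label{exbounds}
  Consider the strict and non-strict bounds used in temporal
  reasoning~\cite{Dill}:
  \[0\prec 1^-\prec 1\prec 2^-\prec 2\prec\dots\prec\infty .\]
  Bounds are added, and a finite sum is strict as soon as one of its
  terms is. A VCSP over this structure asks for an assignment of minimum
  total cost which, if possible, uses a tuple with a strict bound.

  On $A=\{0,1\}$, let $c(x,y,z)$ be $\infty$ if $x\ne y\ne z$, be $1$ if
  $x=y=z$, and be $1^-$ otherwise. If strictness is ignored, constant
  assignments are optimal. Yet solving a connected instance means
  deciding whether it has a non-constant assignment of finite cost,
  which is \NP-complete by~\cite{CH}. If we change $c(1,1,1)$ to $1^-$,
  the problem becomes trivial, but it is \NP-hard again once constants
  are added.

  This structure does not embed in any fair one. There, the maximal
  difference $\delta$ of $2^-=1^-\oplus1^-$ and $1^-$ would satisfy
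  $1\pe\delta\pe 2^-$. Theorem~4.7 of~\cite{CS} would then give
  $\delta\oplus\delta=\delta$, whereas $1\oplus1\succ2^-$.
\end{example}

\subsection{The axiom and the main theorem}

\begin{definition}
  A valuation structure is \emph{scale-invariant} if $\alpha\prec\beta$
  implies $\alpha\oplus\alpha\prec\beta\oplus\beta$.
\end{definition}

In semigroup theory such monoids are called power cancellative. Every
idempotent or strictly monotonic operator satisfies the axiom, and so
does Example~\ref{exbounds}.

Let $\gamma_1,\dots,\gamma_k$ be the valuations that occur in $\Gamma$.
The \emph{count vector} $z\in\N^k$ of an assignment records how many
constraints take each of them. We write $z\pe z'$ if
$\bigoplus_i z_i\gamma_i\pe\bigoplus_i z'_i\gamma_i$, and $z\sim z'$ if
the two valuations are equal.

\begin{definition}
  The language $\Gamma$ is \emph{semilinear} if the relation $z\pe z'$
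  is definable in Presburger arithmetic.
\end{definition}

Such a relation can be tested in polynomial time on vectors written in
binary. Every possibilistic, lexicographic or rational weighted language
is semilinear, and so is every language over Example~\ref{exbounds}.
Languages with incommensurable real weights are not.

\begin{theorem}\label{main}
  Let $\Gamma$ be a finite semilinear language on a finite domain, over
  a scale-invariant valuation structure. Then $\VCSP(\Gamma)$ is
  solvable in polynomial time or is \NP-hard.
\end{theorem}

\subsection{On the order of count vectors}

We assume here the hypotheses of Theorem~\ref{main}. If
$\alpha\prec\beta$, then $n\alpha\prec n\beta$ for all $n\ge1$. Indeed,
if $n\alpha=n\beta$, then all combinations of $n$ terms from
$\{\alpha,\beta\}$ are equal. Exchanging terms one at a time gives
$2^n\alpha=2^n\beta$, contrary to the axiom. Hence $\pe$ extends, by
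clearing denominators, to a total preorder on $\Q^k_{\ge0}$. It is
preserved by positive scaling and by adding a non-negative vector to
both sides.

\begin{lemma}\label{forms}
  For each $J\subseteq\{1,\dots,k\}$ there is a finite sequence
  $\Lambda^J$ of rational linear forms with the following properties,
  for all $z,z'\in\Q^J_{\ge0}$. If $\Lambda^J(z)$ is lexicographically
  smaller than $\Lambda^J(z')$, then $z\prec z'$. If
  $\Lambda^J(z)=\Lambda^J(z')$, then $z+u\sim z'+u$ for some
  $u\in\Q^J_{\ge0}$.
\end{lemma}
\begin{proof}
  Let $C=\{z-z' : z,z'\in\N^J,\ z\se z'\}$. This set is Presburger
  definable and closed under addition, and $C\cup-C=\mathbb{Z}^J$. If
  $nd\in C$ with $n\ge1$, then $d\in C$, for otherwise $-d\in C$ and
  $d=nd+(n-1)(-d)$.

  Let $W$ be a rational subspace, initially the whole space. The set
  $C\cap W$ is a finite union of linear sets~\cite{GS}. The closed
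  convex cone that it generates is spanned by their base points and
  periods, so it is a rational polyhedral cone. This cone and its
  opposite cover $W$. If it is all of $W$, then every integer point of
  $W$ has a positive multiple in $C$, hence lies in $C$, and we stop.
  Otherwise it is a half-space $\{\Lambda\ge0\}$ of $W$ with $\Lambda$
  rational. We append $\Lambda$ to the sequence and continue with
  $W\cap\ker\Lambda$.

  We may assume that $z,z'$ are integral. In the first case of the
  statement $z-z'\notin C$, so $z\prec z'$. In the second, $z-z'$ and
  $z'-z$ are in $C$. Thus $z+u_1\se z'+u_1$ and $z'+u_2\se z+u_2$ for
  some $u_1,u_2\in\N^J$, and we take $u=u_1+u_2$.
\end{proof}

A \emph{fibre} is the set of all vectors of $\Q^J_{\ge0}$ with a given
value of $\Lambda^J$.

\begin{lemma}\label{fibre}
  Let $y$ have support $J$. Every vector of support $J$ in the fibre of
  $y$ is equivalent to $y$. If this fibre contains vectors $z\prec y$,
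  then they are exactly its vectors with support inside some fixed
  proper subset of $J$. The same holds for its vectors $z\succ y$.
\end{lemma}
\begin{proof}
  Let $y'$ in the fibre have support $J$, and let $y+u\sim y'+u$. For
  large $n$, every point $x$ of the segment $[y,y']$ is coordinatewise
  at least $(y+u)/n$. So $x\sim x+(y'-y)/n$, and $n$ such steps give
  $y\sim y'$.

  Since the order is total, an average of vectors $\prec y$ is
  $\prec y$. So among the vectors $z\prec y$ of the fibre there is one
  whose support contains all the others, and this support is not $J$.
  Let $z'$ be a vector of the fibre with support inside that of $z$.
  Write $z=\varepsilon z'+(1-\varepsilon)z''$ with $0<\varepsilon<1$ and
  $z''$ in the fibre. If $z'\se y$, then
  $z\se\varepsilon y+(1-\varepsilon)z''\sim y$, a contradiction. The
  argument for $\succ$ is symmetric.
\end{proof}

An optimal assignment is therefore selected by three kinds of criteria:
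minimising a linear form, avoiding some valuations, and using some
valuation at least once. The third kind is the difficult one.

\section{A hierarchy of local consistencies}

This section and the next do not depend on the valuation structure.

\subsection{Systems}

Fix an instance $V$. Its \emph{locations} are its variables and its
constraints. Put $H_x=A$ for a variable $x$, and $H_t=A^r$ for a
constraint $t$ with scope $(x_1,\dots,x_r)$. The coordinates give
\emph{restrictions} $\pi_{t,i}:H_t\to H_{x_i}$.

A \emph{system} $K$ of \emph{width} $m$ consists of non-empty sets
$K_v\subseteq H_v^m$, one for each location, such that $\pi_{t,i}$,
applied entrywise, sends $K_t$ into $K_{x_i}$. The elements of these
sets are \emph{labels}, and labels at different locations are regarded
as distinct. Products, powers and unions of systems are formed location
by location. A \emph{morphism} $f:K\to K'$ is a family of functions
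$K_v\to K'_v$ that commute with the restrictions. A \emph{solution} of
$K$ is a subsystem with one label at each location. Thus the solutions
of $H$ are the assignments of $V$. More generally, a morphism $K\to H$
is the same thing as an assignment of values in $A$ to the set
\[\operatorname{var}(K)=\{(x,a) : x\text{ a variable},\ a\in K_x\}.\]

We use two relaxations of solutions. A \emph{fractional solution} $\mu$
of $K$ gives a rational probability distribution $\mu_v$ on each $K_v$,
in such a way that $\pi_{t,i}$ sends $\mu_t$ to $\mu_{x_i}$.

For the second, consider the variety generated by all algebras with at
most $\ell^\ell$ elements and one idempotent cyclic operation. Let
$\Fr(X)$ be its free algebra on a finite set $X$. This algebra is
finite, and it has one element if $X$ has. A \emph{term solution} $\tau$
of $K$ gives an element $\tau_v\in\Fr(K_v)$ at each location, in such a
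way that the homomorphism induced by $\pi_{t,i}$ sends $\tau_t$ to
$\tau_{x_i}$.

\subsection{Defining and enforcing consistency}

\begin{definition}
  A system is \emph{$0$-consistent} if it has a fractional solution and
  a term solution.

  Let $L$ be a non-empty set of locations, and call the labels at these
  locations \emph{anchors}. An \emph{$L$-strategy of level $j$} on $K$
  gives, for each anchor $a\in K_t$, a $j$-consistent subsystem
  $K^a\subseteq K$ with $K^a_t=\{a\}$. We require that, whenever an
  anchor $b$ belongs to $K^a$,
  \[a\in K^b\qquad\text{and}\qquad K^a_u\cap K^b_u\neq\varnothing
    \quad\text{for all }u\in L .\]
  Such anchors $a,b$ are \emph{neighbours}. A system is
  \emph{$(j+1)$-consistent} if it has a strategy of level $j$ in which
  $L$ is the set of all locations.
\end{definition}

\begin{lemma}\label{closure}
  \leavevmode
  \begin{enumerate}
  \item Solutions are $j$-consistent. Products, unions and images under
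    morphisms preserve $j$-consistency, and carry $L$-strategies of
    level $j$ to such strategies.
  \item A $(j+1)$-consistent system is $j$-consistent, and it is the
    support of a fractional solution.
  \item For fixed $j$, the largest $j$-consistent system within a given
    set of labels of $H$, if there is one, is computable in polynomial
    time.
  \end{enumerate}
\end{lemma}
\begin{proof}
  1. Both kinds of relaxed solution are pushed forward by morphisms,
  including inclusions. For a product, take product distributions, and
  combine $\tau_v$ and $\tau'_v$ by replacing each generator $a$ of
  $\tau_v$ with the image of $\tau'_v$ under $b\mapsto(a,b)$. This
  commutes with the restrictions, which settles $j=0$. For the induction
  step, use the strategies
  \[(K\times K')^{(a,a')}=K^a\times K'^{a'},\quad
    (K\cup K')^a=K^a\cup K'^a,\quad
    f(K)^b=\bigcup_{f(a)=b}f(K^a),\]
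  where undefined terms are omitted.

  2. The system is the union of its subsystems $K^a$. By induction they
  are $0$-consistent, and the average of their fractional solutions has
  full support.

  3. For $j=0$, delete the tuples that have a missing value. A
  fractional solution is then found by linear programming. The existence
  of a term solution is a CSP on $\Fr(A)$ whose relations are
  subalgebras of bounded powers of $\Fr(A)$, so Theorem~\ref{csp}
  applies. For $j+1$, let $K^a$ initially contain all the given labels
  except the other labels at the location of $a$. Repeatedly replace
  $K^a$ by its largest $j$-consistent subsystem, or by the empty set,
  and delete $b$ from $K^a$ when the displayed requirement fails. At the
  fixed point, the union of the $K^a$ is the system sought.
\end{proof}

\subsection{Rounding and hardness}

A cyclic symmetry turns term solutions into solutions, and the absence
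of such a symmetry causes hardness.

\begin{lemma}\label{round}
  Let $T$ be a system of width at most $\ell$ and $w:T^p\to T$ a cyclic
  morphism. Let $X\subseteq T$ be a $0$-consistent system whose labels
  are fixed by the diagonal of $w$. Then $T$ has a solution that agrees
  with $X$ wherever $X$ has a single label.
\end{lemma}
\begin{proof}
  Let $\delta$ be the diagonal and $\delta^N=\delta^\infty$. The
  operation $\delta^{2N-1}\circ w$ is cyclic and idempotent on
  $T'=\delta^\infty(T)$, which contains $X$. So each $T'_v$ is an
  algebra of our variety, and the restrictions are homomorphisms.
  Evaluate a term solution of $X$ in these algebras.
\end{proof}

\begin{lemma}\label{hard}
  Let $\sigma$ be a permutation of a finite set $W$ with
  $\sigma^p=\mathrm{id}$, and let $Z$ be its set of fixed points. Let
  $\rho\subseteq A^W$ be closed under composition with $\sigma$, and let
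  $\varnothing\ne\rho^*\subseteq\rho$. Suppose that no member of
  $\rho^*$ agrees on $Z$ with a $\sigma$-invariant member of $\rho$.
  Then the following problem is \NP-hard. We are given copies of $W$
  with some elements identified, all copies of each $z\in Z$ being
  identified. Is there an assignment that lies in $\rho$ on every copy
  and in $\rho^*$ on at least one?
\end{lemma}
\begin{proof}
  Let $Q$ be the set of restrictions of members of $\rho^*$ to $Z$. For
  $q\in Q$, let $\rho_q$ be the set of members of $\rho$ that extend
  $q$. A cyclic polymorphism of $\rho_q$, applied to
  $f,f\sigma,\dots,f\sigma^{p-1}$, would give a $\sigma$-invariant
  member. So the CSP of $\rho_q$ is \NP-complete.

  Write $q\le q'$ if every instance that is satisfiable over $\rho_q$ is
  satisfiable over $\rho_{q'}$, and choose $q$ maximal in this preorder.
  For each $q'$ with $q\not\le q'$, fix an instance $I_{q'}$ that is
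  satisfiable over $\rho_q$ and not over $\rho_{q'}$. Given an instance
  $I$, form the disjoint union of $I$, all the $I_{q'}$, and one extra
  constraint on distinct variables. For each $z\in Z$, identify all
  variables in position $z$.

  If $I$ is satisfiable over $\rho_q$, so is the result, with the extra
  constraint in $\rho^*$. Conversely, an assignment as in the statement
  satisfies $I$ and all the auxiliary instances over a single
  $\rho_{q'}$ with $q'\in Q$. This forces $q\le q'$. By maximality
  $q'\le q$, so $I$ is satisfiable over $\rho_q$.
\end{proof}

\section{Marked tuples}

Fix $j\ge1$ and a system $R\subseteq H$, some of whose labels are
\emph{marked}. A solution of $R$, or a morphism into $R$, is marked if
it takes a marked label. In this section ``consistent'' means
$j$-consistent, and strategies have level $j$.

\begin{definition}
  An \emph{obstruction} is a consistent system $Y$ with an automorphism
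  $\sigma$ satisfying $\sigma^p=\mathrm{id}$, such that some morphism
  $Y\to R$ is marked, and no marked morphism agrees with a
  $\sigma$-invariant morphism $Y\to R$ on all the labels fixed by
  $\sigma$.
\end{definition}

An obstruction satisfies the hypotheses of Lemma~\ref{hard}, with
$W=\operatorname{var}(Y)$, $\rho$ the set of morphisms $Y\to R$, and
$\rho^*$ the set of marked ones.

\begin{theorem}\label{marks}
  Suppose that $R$ has no marked solution, but that some
  $(j+1)$-consistent subsystem of $R$ contains a marked label. Then
  there is an obstruction.
\end{theorem}

Until the end of the proof we assume these hypotheses, and we suppose
that there is no obstruction. The natural candidate for $Y$ is the
$p$-th power of a subsystem. It can fail because a morphism may be
marked away from the diagonal and trivial on it. We shall find a
subsystem whose operations are controlled by a small simple algebra, and
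use that algebra to remove such morphisms.

\subsection{Dead systems}

Call a set of consistent subsystems of $R$ \emph{inert} if, for every
$n$, the union of their $n$-th powers has no marked morphism into $R$. A
union of inert sets is inert, so there is a largest one, denoted by
$\X$. Put
\[D_n=\bigcup_{X\in\X}X^n .\]
This is either empty or consistent, and it has no marked morphism.

A system $K\subseteq R^m$ is \emph{dead at $v$} if $K_v\subseteq X_v^m$
for some $X\in\X$, and \emph{live at $v$} otherwise. It is \emph{dead}
if it is dead at every location, and \emph{live} otherwise.

A \emph{map} on $K$ is a morphism from $K\cup D_m$ to a power $R^{m'}$,
and $m'$ is its width. By its \emph{image} we mean the image of $K$. We
write $f:K\to K'$ when this image lies in $K'$. Equations between maps
are meant on $K$. Finally, let $P$ be the union of all solutions of $R$,
which may be empty.

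\begin{lemma}\label{dead}
  \leavevmode
  \begin{enumerate}
  \item Maps send $D_m$ into $D_{m'}$, so they can be composed. If $K$
    is dead at $v$, so is any union of images of maps on powers of $K$.
  \item If $P$ is non-empty then $P\in\X$. Maps send $P^m$ into
    $P^{m'}$.
  \item A system is live wherever it has a marked label. Every live
    consistent system has a power on which some map of width one is
    marked.
  \end{enumerate}
\end{lemma}
\begin{proof}
  1. For $X\in\X$, let $\widehat X$ be the union of the systems $f(X^n)$
  over all $n$ and all morphisms $f:D_n\to R$. It is consistent. Every
  label of $\bigcup_X\widehat X^{r}$ is taken by a morphism
  $(f_1,\dots,f_r)$ from some $D_n$ into this union, obtained by giving
  the $f_i$ disjoint sets of arguments. A marked morphism on the union
  would therefore give one on $D_n$. Hence $\widehat X\in\X$, and both
  claims follow.

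  2. Every label of $P^n$ lies on a solution of $P^n$, and morphisms
  send solutions to solutions. No solution of $R$ is marked.

  3. The inclusion $D_1\to R$ is not marked, which gives the first
  claim. Let $K$ be live and consistent, and let $\overline K\subseteq R$
  be the union of its coordinate projections. Then $\overline K$ is
  consistent and is not in $\X$. So some morphism on
  $\overline K^n\cup D_n$ is marked, necessarily at a label of
  $\overline K^n$. Compose it with a suitable choice of one coordinate
  from each factor of $K^n$.
\end{proof}

\subsection{A minimal live system}

\begin{definition}
  An \emph{$L$-system} is a consistent subsystem of a power of $R$ that
  is dead outside $L$ and has an $L$-strategy whose graph of neighbours
  is connected.
\end{definition}

\begin{lemma}\label{linked}
  In an $L$-system, any two labels at a location $t\in L$ are joined by
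  a chain of labels at $t$ in which consecutive ones have a common
  neighbour. Powers of $L$-systems, and their images under maps, are
  $L$-systems.
\end{lemma}
\begin{proof}
  Given a path $b_0,\dots,b_n$ of neighbours between two labels at $t$,
  choose $a_i\in K^{b_{i-1}}_t\cap K^{b_i}_t$. Then $a_1=b_0$,
  $a_n=b_n$, and $b_i$ is a neighbour of both $a_i$ and $a_{i+1}$.

  Now consider a product $K\times K'$ with connected strategies on both
  factors. If $a,a'\in K_t$ have a common neighbour $b\in K_u$, and
  $c\in K'_t$, then $(a,c)$ and $(a',c)$ have the common neighbour
  $(b,d)$ for any $d\in K'^c_u$. The same holds in the other coordinate.
  So all labels at $t$ are connected, and every anchor has a neighbour
  at $t$. Images clearly preserve connectedness. Deadness outside $L$
  follows from Lemma~\ref{dead}.
\end{proof}

\begin{lemma}\label{allornothing}
  There is a set $L$ such that a live $L$-system of width one exists,
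  and every live $L$-system is live at every location of $L$.
\end{lemma}
\begin{proof}
  Suppose that a live consistent system has an $L$-strategy, connected
  or not, and is dead outside $L'\subseteq L$. By Lemma~\ref{dead}, some
  image $K$ of one of its powers has a marked label $a$. This image is
  dead outside $L'$, so $a$ is at a location of $L'$. Restrict the
  strategy of $K$ to the anchors in $L'$. The union of the $K^b$, over
  the anchors $b$ in the connected component of $a$, is a live
  $L'$-system of width one.

  This applies to the $(j+1)$-consistent system of Theorem~\ref{marks},
  with all locations as $L$ and $L'$. Now choose $L$ minimal such that a
  live $L$-system exists. The same construction proves both claims.
\end{proof}

We fix this set $L$ and a location $t\in L$. An \emph{operation} of a
system $U$ will mean a map $U^n\to U$. It is called dead if its image
is.

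\begin{lemma}\label{U}
  There are an $L$-system $K$ of width one, a live $L$-system
  $U\subseteq K^m$ with $m\le\ell$, and a map $e:K^m\to U$ that is the
  identity on $U$, with the following properties.
  \begin{enumerate}
  \item If the image of a map of width one on a power of $K$ shares an
    anchor with $K$, then it lies in $K$.
  \item For every map $f$ of width one on $U^n$ with live image, there
    are maps $\iota_1,\dots,\iota_r:U\to U^n$ and
    $\kappa:f(U^n)^r\to U$ such that
    \[\kappa\bigl(f(\iota_1y),\dots,f(\iota_ry)\bigr)=y
      \qquad\text{for all labels $y$ of $U$.}\]
  \item A unary operation $u$ of $U$ is a permutation of $U$ unless
    $u^\infty$ is dead.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For live $L$-systems of width one, write $K\Rightarrow K'$ if every
  label of $K'$ is in the image of some map $K^n\to K'$. This is a
  preorder on a finite set. Choose a class that cannot be left along
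  $\Rightarrow$, and in it a system $K$ with as many labels as possible.
  In the situation of~1, the union of $K$ and the image is a live
  $L$-system $K'$ with $K\Rightarrow K'$. So $K'=K$.

  Let $m=|K_t|$, and let the label $\bar a\in K_t^m$ list $K_t$. Among
  the maps $e:K^m\to K^m$ with $e\circ e=e$ and $e(\bar a)=\bar a$,
  choose one whose image $U$ has the fewest labels. Since $K$ is live at
  $t$, so is $U$.

  Let $f$ be as in~2 and put $K'=f(U^n)$. Then $K\Rightarrow K'$, hence
  $K'\Rightarrow K$. Applying this to each entry of $\bar a$, we find a
  map $\kappa_0:K'^r\to K^m$ and labels $y_i\in U_t^n$ with
  $\bar a=\kappa_0(fy_1,\dots,fy_r)$. All entries of $y_i$ occur in
  $\bar a$. So $y_i=\iota_i\bar a$ for a map $\iota_i:K^m\to U^n$, which
  selects coordinates and then applies $e$ to each block. The map
  $g=e\circ\kappa_0(f\iota_1,\dots,f\iota_r)$ sends $K^m$ into $U$ and
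  fixes $\bar a$. By the choice of $e$, the power $g^\infty=g^N$ is the
  identity on $U$. Thus $\kappa=g^{N-1}e\,\kappa_0$ satisfies~2.

  Finally, choose a unary operation $e'$ of $U$ with $e'\circ e'=e'$
  whose image is live and has the fewest labels. Replace $U$ by $e'(U)$
  and $e$ by $e'e$. This gives~3. Property~2 is inherited: apply it to
  $f$ preceded by $e'$ on each block, and follow the resulting maps
  $\iota_i$ and $\kappa$ by $e'$.
\end{proof}

\subsection{Dead operations are essentially constant}

A dead system may well have no solution. The absence of obstructions
excludes this inside $U$.

\begin{lemma}\label{solvable}
  Let $X\subseteq U$ be a dead $L$-system. Any two neighbouring anchors
  of $X$ lie on a common solution of $R^m$. In particular
  $X_t\subseteq P_t^m$. If $X$ is the image of an operation of $U$, the
  solution can be chosen inside $U$.
\end{lemma}
\begin{proof}
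  Choose $n$ such that some map of width one on $U^n$ is marked. Let
  $Y_0$ be the union of $D_{mnp}$ and the diagonal copy of $U^n$ in
  $(U^n)^p$, and let $\sigma$ shift the $p$ blocks. This system is
  consistent, and it has a marked morphism through its first block.
  Every marked morphism on $Y_0$ is marked on the diagonal copy of
  $U^n$, which $\sigma$ fixes. Since $Y_0$ is not an obstruction, there
  is a $\sigma$-invariant morphism $F:Y_0\to R$ whose diagonal $f$ is a
  marked map on $U^n$.

  Apply Lemma~\ref{U}(2) to $f$, and define a cyclic morphism on
  $D_{mp}$ by
  \[w(y_1,\dots,y_p)=\kappa\bigl(F(\iota_1y_1,\dots,\iota_1y_p),\dots,
    F(\iota_ry_1,\dots,\iota_ry_p)\bigr).\]
  It is well defined by Lemma~\ref{dead}(1), and its diagonal fixes
  every label of $X$. So the sequence $T_0=X$, $T_{i+1}=w(T_i^p)$ is
  increasing. Each $T_i$ is the image of a map on a power of $X$, hence
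  is dead, and $w$ is defined on $T_i^p$. The limit $T$ is closed under
  $w$.

  If $a$ and $b$ are neighbours, then $X^a$, being $1$-consistent, has a
  $0$-consistent subsystem in which $a$ and $b$ are the only labels at
  their locations. Lemma~\ref{round} gives a solution of $T$ through $a$
  and $b$.

  Suppose that $X$ is the image of an operation of $U$. Each coordinate
  projection of $T$ is then the image of a map on a power of $K$, and it
  shares anchors with $K$. By Lemma~\ref{U}(1), $T\subseteq K^m$.
  Applying $e$ moves the solution into $U$ without changing $a$ or $b$.
\end{proof}

We regard $U_t$ as an algebra under all the operations of $U$. These
contain the projections and are closed under composition.

\begin{lemma}\label{quotient}
  If $U$ has a dead operation, then some subalgebra of $U_t$ has a
  quotient with at least two elements on which every dead operation is
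  constant.
\end{lemma}
\begin{proof}
  Among the live $L$-systems $X\subseteq U$, choose one that minimises
  $|X_t\setminus P_t^m|$. This number is positive by
  Lemmas~\ref{dead}(2) and~\ref{allornothing}. Fix
  $a\in X_t\setminus P_t^m$. For $b,b'\in U_t$, write $b\equiv b'$ if
  \[M(a,b)\in P_t^m\iff M(a,b')\in P_t^m
    \qquad\text{for every binary operation $M$ of $U$.}\]
  On the subalgebra generated by $a$, every unary polynomial has the
  form $M(a,\cdot)$. So $\equiv$ is a congruence of that subalgebra.

  Let $s$ be a solution of $U$. The system $X\times s$ is isomorphic to
  $X$, so $M(X,s)$ is an $L$-system inside $U$. If it is dead, then
  $M(a,s_t)\in P_t^m$ by Lemma~\ref{solvable}. Suppose that it is live.
  The function $M(\cdot,s_t)$ preserves $P_t^m$, so by the minimality of
  $X$ it sends no further label of $X_t$ into $P_t^m$. Therefore
  \[M(a,s_t)\notin P_t^m\iff M(X,s)\text{ is live}.\]
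  By Lemma~\ref{allornothing}, the right-hand side can be tested at any
  one location of $L$. Hence two solutions $s,s'$ of $U$ that share an
  anchor satisfy $s_t\equiv s'_t$.

  Let $\varphi$ be a dead operation. By Lemma~\ref{solvable}, two labels
  at $t$ of its image that have a common neighbour lie on two such
  solutions. By Lemma~\ref{linked}, all values of $\varphi$ at $t$ are
  then equivalent. Finally, $\varphi(a,\dots,a)$ is in $P_t^m$ and $a$
  is not, so the quotient has at least two elements.
\end{proof}

\subsection{A simple algebra}

Suppose that $U$ has a dead operation. Let $\B$ be an algebra of
smallest size with the properties given by Lemma~\ref{quotient}. It is
simple, its proper subalgebras have at most one element, and it has
fewer than $p$ elements. Some operation is constant on it. Moreover, by
Lemma~\ref{U}(3), every unary operation $u$ satisfies
\begin{equation}\label{perm}
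  u^\infty\text{ is not constant on }\B\ \Longrightarrow\
  u\text{ is a permutation of $U$, hence of $\B$.}
\end{equation}
The inverse of such a permutation is one of its powers, so it is an
operation too.

\begin{lemma}\label{algebra}
  The following statements hold on $\B$.
  \begin{enumerate}
  \item For every non-constant operation $\Psi$ there are unary
    operations $u_i$ such that $y\mapsto\Psi(u_1y,\dots,u_ny)$ is a
    permutation.
  \item Either some operation is idempotent and cyclic, or every
    non-constant operation has a non-constant diagonal.
  \end{enumerate}
\end{lemma}
\begin{proof}
  The values of the constant operations form a subalgebra. It is either
  all of $\B$ or a single element.

  \emph{Case 1: every element is a constant.} Operations and polynomials
  then coincide. Let $u$ be a non-constant unary operation whose image
  $N$ is as small as possible. The relation ``$ug(y)=ug(y')$ for all
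  unary $g$'' is a proper congruence, hence equality. So some $ug$ is
  not constant on $N$. By minimality $ugu$ has image $N$, so $ug$
  permutes $N$. By~\eqref{perm}, $N$ is all of $\B$. Thus every unary
  operation is constant or a permutation, and~1 follows by fixing all
  arguments but one.

  If each operation depends on at most one variable, the second
  alternative of~2 holds. Otherwise, by P\'alfy's theorem
  (\cite{Pal}; see \cite[Theorem~4.7 and Lemma~4.8]{HM}), either the
  polynomials of $\B$ are those of a vector space, or $\B$ has two
  elements and a semilattice polynomial. The average, or the meet, of
  $p$ arguments is idempotent and cyclic.

  \emph{Case 2: there is one constant $0$.} Every non-zero element then
  generates $\B$. If $u(b)\ne0$ for a unary $u$, then $b\ne0$ and
  $u'u(b)=b$ for some unary $u'$. By~\eqref{perm}, $u$ is a permutation.
  So every unary operation is zero or a permutation. Fix a non-zero
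  element $1$. Every element has the form $u(1)$, and~1 follows.

  Simplicity gives two more facts.
  \begin{itemize}
  \item[(i)] If $b\ne b'$, there is a binary $g$ such that exactly one
    of $g(1,b)$ and $g(1,b')$ is $0$. Indeed, the pairs with no such $g$
    form a congruence that separates $0$ from $1$.
  \item[(ii)] For each $b\ne0$, some automorphism sends $1$ to $b$.
    Indeed, consider the subalgebra of $\B^2$ formed by the pairs
    $(u(1),u(b))$. It projects onto both factors and relates $0$ only to
    $0$. Its connected components therefore induce proper congruences on
    both factors, so it is the graph of a bijection.
  \end{itemize}
  The \emph{axes} are the tuples with at most one non-zero entry.

  Suppose first that some non-zero operation vanishes on the axes. Take
  a tuple $(u_1(1),\dots,u_n(1))$ of minimal support at which it is
  non-zero. Substitute $u_i(x)$ at one position of the support and
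  $u_i(y)$ at all other positions. After composing with a permutation,
  we get an idempotent $M$ with $M(x,0)=M(0,y)=0$.

  For each $b\ne1$ we now find an idempotent $g_b$ with $g_b(1,b)=0$.
  Put $g_0=M$. For $b\ne0$, apply~(i) to $1$ and $b$. If $g(1,1)=0$,
  then the diagonal of $g$ is zero, and we replace $g(x,y)$ by
  $g(y,u(x))$, where $u(1)=b$. In either case we now have $g(1,1)\ne0$
  and $g(1,b)=0$, and a permutation makes $g$ idempotent. Combine all
  the $g_b$ by means of $M$. By~(ii), the result $x\wedge y$ equals $x$
  if $x=y$ and $0$ otherwise. So $x_1\wedge\dots\wedge x_p$ is
  idempotent and cyclic.

  Suppose now that every operation that vanishes on the axes is zero,
  and that some non-constant operation has a constant diagonal. It is
  non-zero on some axis. Put $x$ in that position and $y$ in all others.
  After composing with a permutation, we get $d$ with $d(x,0)=x$ and
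  $d(x,x)=0$.

  If two operations $G,G'$ agree on the axes, then $d(G,G')$ and
  $d(G',G)$ are zero, so $G$ and $G'$ have the same zeros. This also
  applies to $g(z,G)$ and $g(z,G')$, for any binary $g$ and a new
  variable $z$. By~(i), $G=G'$. So operations are determined by their
  values on the axes. In particular $h(y)=d(0,y)$ is not zero, since
  $d$ is not the first projection. Put $x+y=d(x,h^{-1}y)$. Then $0$ is
  neutral and $x+h(x)=0$. Commutativity and associativity hold on the
  axes, hence everywhere. We obtain an abelian group of order less than
  $p$, in which the average of $p$ arguments is the operation sought.
\end{proof}

\subsection{Building the obstruction}

\begin{proof}[Proof of Theorem~\ref{marks}]
  Let $\sigma$ be the cyclic shift of $p$-tuples. We first define a map
  $\eta:U^p\to U^p$. Suppose that $U$ has a dead operation and that some
  operation $w$ is idempotent and cyclic on $\B$; we call this the
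  \emph{cyclic case}. By~\eqref{perm}, the diagonal of $w$ permutes $U$.
  Composing with its inverse, we may assume that $w$ is idempotent on
  $U$. Put
  \[\eta=(w,\ w\sigma,\ \dots,\ w\sigma^{p-1})^\infty .\]
  On $\B$ we have $\eta(\bar y)=(w\bar y,\dots,w\bar y)$. In all other
  cases let $\eta$ be the identity. In every case $\eta$ commutes with
  $\sigma$, fixes the diagonal of $U^p$, and satisfies
  $\eta\circ\eta=\eta$.

  Choose $n$ such that some map of width one on $U^n$ is marked, and let
  \[Y=\eta(U^p)^n\cup D_{mpn},\]
  with $\sigma$ acting on all $n$ factors at once. This system is
  consistent. It contains a diagonal copy of $U^n$, fixed by $\sigma$,
  and it has a marked morphism through the first component of each
  factor.

  Given a morphism $f:Y\to R$, let $F$ be the map on $(U^p)^n$ obtained
  by applying $\eta$ to each factor and then $f$. Let $d$ be the map on
  $U^n$ obtained by restricting $F$ to the diagonal copy, where it
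  agrees with $f$.

  \emph{Claim.} If $F$ has a live image, then there are a map
  $\kappa:F(U^{pn})^r\to U$ and unary operations $u_{il}$ such that
  \begin{equation}\label{claim}
    y\mapsto\kappa\bigl(d(u_{11}y,\dots,u_{1n}y),\dots,
    d(u_{r1}y,\dots,u_{rn}y)\bigr)
  \end{equation}
  is a permutation of $U$.

  Take $\kappa$ from Lemma~\ref{U}(2) applied to $F$. Consider the
  operations $\Phi=\kappa(F,\dots,F)$ and $\Psi=\kappa(d,\dots,d)$ of
  $U$, in which the $r$ inner maps have disjoint arguments. If $U$ has
  no dead operation, the diagonal of $\Psi$ is a permutation by
  Lemma~\ref{U}(3). Otherwise $\B$ is defined. The operation $\Phi$ is
  not constant on $\B$, because $\Phi(\iota_1y,\dots,\iota_ry)=y$. In
  the cyclic case $\Phi$ is unchanged by applying $\eta$ to each group
  of $p$ arguments, so $\Phi=\Psi(w,\dots,w)$ on $\B$. In the remaining
  case the diagonal of $\Phi$, which is also that of $\Psi$, is not
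  constant by Lemma~\ref{algebra}(2). In both cases $\Psi$ is not
  constant on $\B$. Lemma~\ref{algebra}(1) and~\eqref{perm} prove the
  claim.

  Now let $f$ be marked. It is marked on $\eta(U^p)^n$, so $F$ has a
  live image. The image of $d$ is then live too, since otherwise the
  image $U$ of~\eqref{claim} would be dead.

  Suppose that a $\sigma$-invariant morphism $f'$ agrees with $f$ on the
  fixed labels. It has the same map $d$, so the corresponding $F'$ has a
  live image, and $F'$ is $\sigma$-invariant. Apply the claim to $F'$.
  In~\eqref{claim}, replace $d$ by $F'$ and each $u_{il}y$ by
  $(u_{il}y_1,\dots,u_{il}y_p)$. We obtain a cyclic operation of $U$
  whose diagonal is a permutation, and hence an idempotent cyclic one.
  By Lemma~\ref{round}, every label of $U$ lies on a solution. So
  $U\subseteq P^m$ is dead, which is false.

  Therefore $Y$ is an obstruction, contrary to our supposition.
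\end{proof}

\begin{corollary}\label{crisp}
  For every finite set of relations on a finite domain, with any choice
  of marked tuples, deciding whether an instance has a solution that
  uses a marked tuple is polynomial or \NP-complete.
\end{corollary}
\begin{proof}
  We may assume that the relations are non-empty. Let $R$ be the system
  of allowed tuples. Accept if the largest $2$-consistent subsystem of
  $R$ contains a marked label. This test is polynomial and accepts every
  positive instance. If it accepts some negative instance, then
  Theorem~\ref{marks} gives a fixed obstruction $Y$. Being a morphism
  $Y\to R$ is a conjunction of constraints of the language on
  $\operatorname{var}(Y)$. So the problem of Lemma~\ref{hard} reduces to
  ours.
\end{proof}

In the terms of~\cite{CS}, Corollary~\ref{crisp} classifies the problem
of deciding whether the deletion of all marked tuples preserves
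equivalence.

\section{Solving scale-invariant VCSPs}

We return to the hypotheses of Theorem~\ref{main}. A fractional solution
$\mu$ of $H$ has an expected count vector $z(\mu)\in\Q^k_{\ge0}$. We
compare fractional solutions, and evaluate linear forms on them, through
these vectors.

\begin{definition}
  For $j\ge1$, a \emph{$j$-assignment} is a fractional solution of $H$
  whose support is $j$-consistent. A $j$-consistent system
  $R\subseteq H$ is \emph{$j$-initial} if every $j$-assignment supported
  in $R$ is strictly better than every $j$-assignment that is not.
\end{definition}

\subsection{From consistent systems to instances}

Let $Y$ be $j$-consistent, and let $\nu$ be a fractional solution with
support $Y$ and common denominator $M$. The instance $V\otimes\nu$ has
variables $\operatorname{var}(Y)$. For each constraint
$t=c(x_1,\dots,x_r)$ of $V$ and each $b\in Y_t$, it has $M\nu_t(b)$
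copies of
\[c\bigl((x_1,\pi_{t,1}b),\dots,(x_r,\pi_{t,r}b)\bigr).\]
A \emph{gluing} of $V\otimes\nu$ consists of $n$ copies of it with some
variables identified. It is an instance of $\VCSP(\Gamma)$.

\begin{lemma}\label{gluing}
  An assignment of a gluing consists of morphisms
  $f_1,\dots,f_n:Y\to H$. The average of the $f_i\nu$ is a
  $j$-assignment of $V$ with support $\bigcup_i f_i(Y)$. Assignments of
  the gluing are ordered in the same way as these $j$-assignments.
\end{lemma}
\begin{proof}
  The support is $j$-consistent by Lemma~\ref{closure}. The count vector
  of the assignment is $nM$ times that of the average, and the order is
  invariant under scaling.
\end{proof}

\begin{lemma}\label{linear}
  Suppose that $\VCSP(\Gamma)$ is not \NP-hard. Let $R$ be $j$-initial,
  and let $\Lambda$ be a rational linear form such that
  $\Lambda(\mu)<\Lambda(\mu')$ implies $\mu\prec\mu'$ for all
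  $j$-assignments supported in $R$. Then the minimum $\lambda$ of
  $\Lambda$ over the fractional solutions of $R$ is attained by a
  solution of $R$. In particular, taking $\Lambda=0$, $R$ has a
  solution.
\end{lemma}
\begin{proof}
  Let $\mu$ be a fractional solution with support $R$ and common
  denominator $m$. Let $K_v\subseteq R_v^m$ consist of the tuples in
  which each label $a$ occurs $m\mu_v(a)$ times. The uniform
  distributions on the $K_v$ form a fractional solution $\nu_0$. Let
  $\nu$ be the average of $\nu_0$ and the $m$-fold product of $\mu$. Its
  support is $R^m$, and each coordinate projection $\mathrm{pr}_i$ sends
  it to $\mu$.

  Define a cost function $C$ on the assignments $f$ of $V\otimes\nu$, by
  $C(f)=\Lambda(f\nu)$ if $f$ maps $R^m$ into $R$, and $C(f)=\infty$
  otherwise. An instance over $C$ and crisp equality defines a gluing.
  By Lemma~\ref{gluing} and the hypotheses on $R$ and $\Lambda$, an
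  optimal assignment of this gluing minimises the sum of the costs $C$.
  By Theorem~\ref{kkr}(1), the language $\{C,=\}$ therefore has a cyclic
  fractional polymorphism.

  The values that morphisms $R^m\to R$ take at a fixed label of $K_v$
  form exactly $R_v$. So the operations of the fractional polymorphism
  preserve each $R_v$, and they induce cyclic morphisms $R^p\to R$. Let
  $g=g_N\cdots g_1$, where $N=|A|^{|A|}+1$ and the $g_i$ are the
  diagonals of independent samples. Then $\mathbb{E}\,C(gf)\le C(f)$ for
  all $f$. For each outcome there are $i<i'$ with
  $g_{i'}\cdots g_1=g_i\cdots g_1$. The function $g_{i'}\cdots g_{i+1}$
  is the diagonal of a cyclic morphism $R^p\to R$, and it fixes the
  $j$-consistent system $g_i\cdots g_1(R)$ pointwise. By
  Lemma~\ref{round}, every label of that system lies on a solution of
  $R$. Hence so does every label of $g(R)$.

  Consider the instance with one constraint $C$ in which, for each
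  variable $x$, the variables $(x,b)$ with $b\in K_x$ are required to be
  equal. Each solution $s$ of $R$ gives an assignment $(x,b)\mapsto s_x$
  of finite cost. So all values taken by $g\circ\mathrm{pr}_i$ survive
  the restriction of Theorem~\ref{kkr}(2). When $i$ is uniform, the
  distribution of $g\circ\mathrm{pr}_i$ has the same marginal at all
  $(x,b)$ with $b\in K_x$. It is thus feasible for the basic linear
  program, with cost at most $\Lambda(\mu)$.

  By Theorem~\ref{kkr}(2), some morphism $f:R^m\to R$ is constant on
  each $K_x$ and satisfies $C(f)\le\Lambda(\mu)$. Then $s=f(K)$ is a
  solution of $R$, and
  \[\tfrac12\Lambda(s)+\tfrac12\lambda\le C(f)\le\Lambda(\mu).\]
  We can choose $\mu$ with $\Lambda(\mu)$ arbitrarily close to
  $\lambda$, and $R$ has finitely many solutions. One of them therefore
  attains $\lambda$.
\end{proof}

\subsection{The filtering algorithm}

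In Algorithm~\ref{algo}, $\mathrm{cl}_j(X)$ is the largest
$j$-consistent system within a set $X$ of labels. We write $R[J']$ for
the result of deleting from $R$ all tuples whose valuation $\gamma_i$
has $i\notin J'$, and then applying $\mathrm{cl}_j$.

\begin{algorithm}[htbp]
  $j\gets1$;\quad $R\gets\mathrm{cl}_1(H)$\;
  \While{true}{
    $J\gets\{i:\text{some tuple of $R$ has valuation }\gamma_i\}$\;
    $\mu\gets$ a fractional solution with support $R$\;
    \uIf{some form of $\Lambda^J$ is not constant on the fractional
      solutions of $R$}{
      $O\gets$ the union of the supports of the minimisers of the first
      such form\;
      (a) $R\gets\mathrm{cl}_j(O)$\;}
    \uElseIf{some $R[J']$ with $J'\subseteq J$ is the support of a
      fractional solution $\prec\mu$}{
      (b) $R\gets$ the largest such $R[J']$\;}
    \uElseIf{some $\gamma_i$ with $i\in J$ does not occur in
      $\mathrm{cl}_{j+1}(R)$}{
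      (c) $R\gets\mathrm{cl}_{j+1}(R)$;\quad $j\gets j+1$\;}
    \lElse{\Return{$z(\mu)$}}
  }
  \caption{Computing the optimal valuation\label{algo}}
\end{algorithm}

\begin{theorem}\label{correct}
  Under the hypotheses of Theorem~\ref{main}, if $\VCSP(\Gamma)$ is not
  \NP-hard, then Algorithm~\ref{algo} runs in polynomial time and
  returns a vector equivalent to the count vector of an optimal
  assignment.
\end{theorem}
\begin{proof}
  We first show that $R$ is always $j$-initial. At the start, it
  contains the support of every $1$-assignment.

  In step~(a), let $\Lambda$ be the form that is minimised. The earlier
  forms are constant on $R$, so Lemma~\ref{forms} shows that $\Lambda$
  satisfies the hypothesis of Lemma~\ref{linear}. Thus $O$ contains a
  solution and $\mathrm{cl}_j(O)$ exists. The minimisers form a face of
  the polytope of fractional solutions, so they are exactly the
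  fractional solutions supported in $O$. A $j$-assignment in $R$ that
  leaves $\mathrm{cl}_j(O)$ also leaves $O$, and is strictly worse than
  those that do not.

  When step~(a) does not apply, all fractional solutions of $R$ lie in
  the fibre of $z(\mu)$, a vector of support $J$. By Lemma~\ref{fibre},
  those that are $\prec\mu$, if any, are exactly those whose valuations
  lie in a fixed proper subset $J_1$ of $J$. So the test for step~(b)
  needs only one fractional solution for each $J'$. The step applies if
  and only if some $j$-assignment in $R$ is $\prec\mu$. It selects
  $R[J_1]$, which is $j$-initial.

  In step~(c), $\mathrm{cl}_{j+1}(R)$ exists because $R$ has a solution,
  by Lemma~\ref{linear}. It is $(j+1)$-initial, since
  $(j+1)$-assignments are $j$-assignments.

  Each step deletes a label, and $j$ increases only when $J$ shrinks, so
  $j\le k$ throughout. By Lemma~\ref{closure}(3) and linear programming,
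  the running time is polynomial.

  When the algorithm stops, no $j$-assignment is $\prec\mu$, and
  ordinary assignments are $j$-assignments. Suppose that all assignments
  are $\succ\mu$. By Lemma~\ref{fibre}, the fractional solutions of $R$
  that are $\succ\mu$ are exactly those whose valuations lie in a proper
  subset $J_2$ of $J$. Mark the tuples of $R$ whose valuations lie
  outside $J_2$. No solution of $R$ is marked, but
  $\mathrm{cl}_{j+1}(R)$ contains a marked label. So
  Theorem~\ref{marks} gives a $j$-consistent obstruction $Y$.

  Let $\nu$ be a fractional solution with support $Y$. An input of the
  problem of Lemma~\ref{hard} defines a gluing of the fixed instance
  $V\otimes\nu$. A $j$-assignment is $\pe\mu$ if and only if it is
  supported in $R$ and uses a marked label. By Lemma~\ref{gluing}, the
  input is therefore positive if and only if an optimal assignment of
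  the gluing maps every copy of $Y$ into $R$ and is marked on one of
  them. So $\VCSP(\Gamma)$ is \NP-hard, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
  If $\VCSP(\Gamma)$ is not \NP-hard, we can compute and compare optimal
  valuations by Theorem~\ref{correct}. Identifying two variables never
  lowers the optimum. If there are more than $|A|$ variables, some
  identification preserves it, because an optimal assignment gives two
  variables the same value. We find such a pair and repeat. When at most
  $|A|$ variables remain, we try all assignments.
\end{proof}

\section{Finite structures and stacks}\label{finite}

Bounded addition, $\alpha\oplus\beta=\min(\alpha+\beta,\top)$, is not in
general scale-invariant. For finite structures there is a shorter
argument, because only boundedly many constraints need to be counted
exactly. CSPs with few exceptional constraints are also studied
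in~\cite{JLO}.

\begin{theorem}\label{finitethm}
  For every finite language $\Gamma$ on a finite domain, over a finite
  valuation structure, $\VCSP(\Gamma)$ is polynomial or \NP-hard.
\end{theorem}
\begin{proof}
  Choose $\omega$ such that $n\gamma=\omega\gamma$ for all valuations
  $\gamma$ and all $n\ge\omega$. By monotonicity,
  $\omega\gamma\oplus\omega\gamma'=\omega\max(\gamma,\gamma')$. Fix a
  threshold $\alpha$. Let $T$ be a set of at most $k\omega$ constraints,
  and let $q$ be an assignment of their variables whose valuation on $T$
  is $\beta\pe\alpha$. Fix these variables to $q$. In the constraints
  outside $T$, keep only the tuples whose valuation $\gamma$ satisfies
  $\beta\oplus\omega\gamma\pe\alpha$. Let $K_q$ be the largest
  $1$-consistent system that remains, if there is one.

  Every solution of $K_q$ has valuation $\pe\alpha$. Conversely, an
  assignment of valuation $\pe\alpha$ is a solution of some $K_q$: take
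  for $T$ the constraints whose valuation occurs fewer than $\omega$
  times. We accept $\alpha$ if some $K_q$ exists. If this test is always
  correct, we can compute the optimum, and then find an assignment by
  identifying variables as above.

  Suppose that it accepts wrongly, for some $V$, $\alpha$ and $T$.
  Preorder the systems $K_q$ for this $T$ by the existence of a
  morphism, and choose $K_q$ maximal. Let $Y=K_q^p$, with the cyclic
  shift, and let $\rho=\rho^*$ be the set of morphisms from $Y$ into
  some $K_{q'}$. A shift-invariant member of $\rho$ would give a
  morphism $K_q\to K_{q'}$, hence one in the other direction, and hence
  a cyclic morphism $w:K_q^p\to K_q$. Let $\delta$ be the diagonal of
  $w$, and $\delta^N=\delta^\infty$. Lemma~\ref{round}, applied to
  $\delta^{N-1}w$ and $\delta^\infty(K_q)$, would give a solution of
  $K_q$. There is none, so Lemma~\ref{hard} applies.

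  The system $Y$ has a single label at each variable of $T$, so all
  copies of $Y$ share these variables. Impose the constraints of $T$
  once on them. For each constraint $t\notin T$ and each label of $Y_t$
  in each copy, impose the corresponding constraint $\omega$ times.
  Since images of $Y$ are $1$-consistent, an assignment has valuation
  $\pe\alpha$ exactly when it lies in $\rho$ on every copy. Hence
  $\VCSP(\Gamma)$ is \NP-hard.
\end{proof}

The slice decomposition of~\cite{CS} suggests one further construction.
A valuation structure is a \emph{stack} if $E$ is divided into intervals
$E_1\prec\dots\prec E_n$, each closed under $\oplus$, such that
$\alpha\oplus\beta=\beta$ whenever $\alpha$ lies in a lower interval
than $\beta$. Let $S_i$ be $E_i$ with a new bottom and a new top. Let
$\Gamma_i$ be obtained from $\Gamma$ by sending the lower intervals to
this bottom and the higher ones to this top.

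\begin{corollary}
  Let $\Gamma$ be a finite language on a finite domain, over a stack.
  Suppose that, for each $i$, either $S_i$ is finite, or $S_i$ is
  scale-invariant and $\Gamma_i$ is semilinear. Then $\VCSP(\Gamma)$ is
  polynomial or \NP-hard.
\end{corollary}
\begin{proof}
  The function $E\to S_i$ preserves $\oplus$ and the order. So an
  optimal assignment for $\Gamma$ is optimal for each $\Gamma_i$, and
  $\Gamma$ is \NP-hard if some $\Gamma_i$ is. Otherwise solve the
  instance over every $\Gamma_i$, by Theorems~\ref{main}
  and~\ref{finitethm}. The optimum for $\Gamma$ lies in the first $E_i$
  for which the optimum over $S_i$ is not the new top. The assignment
  found for that $i$ is optimal.
\end{proof}

This covers the structures of driving penalties and of prison sentences
given in~\cite{CS}. The first is fair and the second is not.

\section*{Conclusion}

Idempotent and strictly monotonic operators are usually treated as two
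separate cases of soft constraint satisfaction. We have shown that the
scale invariance which they share is enough for a dichotomy, for all
finite semilinear languages on finite domains. Neither fairness nor the
presence of constants is needed. The dichotomy extends to finite
structures and to stacks of structures of the two kinds.

In the tractable scale-invariant cases, the optimum is found by
filtering and linear programming. The filtering keeps every optimal
assignment, and its result does not depend on the order of propagation.
It is not meant as a practical procedure: it calls the algorithm of
Bulatov or Zhuk, and its exponent depends on the language.

Two kinds of problem remain outside our results. The first consists of
languages that are not semilinear, such as general probabilistic CSPs.
The second consists of infinite structures that are neither
scale-invariant nor stacks of the above form. The structure
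of~\cite{CS} in which a bounded financial loss breaks ties between equal
losses of life is the simplest example. In such structures constraints
cannot be duplicated freely, and Lemma~\ref{gluing} no longer applies.

\end{document}
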